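# On approximation error and parameter drift in adaptive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a function approximation error, acting without noise or external disturbances, makes parameter estimates drift. The dictionary is assumed to be real analytic, linearly independent, and nondegenerate in a sense that holds whenever it contains $1$, $x_1$, and $x_2$. For every analytic plant outside the span of the dictionary, every estimator that re-identifies changed parameters under arbitrarily weak persistent excitation is shown to be unbounded along some bounded trajectory. For the unmodified gradient, Lyapunov-based, and directional forgetting laws, every Lipschitz plant outside the span produces drift of the largest possible order, $\sqrt t$, while the ultimate prediction error is arbitrarily small. For these three laws and analytic plants outside the span, the response to a generic exciting periodic trajectory of small frequency $\nu$ depends on the parity of the dictionary size. If the size is odd, the ultimate parameter error is bounded independently of $\nu$. If it is even, the error is of order $1/\nu$. The last two results are obtained by identifying drift with the holonomy of the regression equation.

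## I. Introduction

Adaptive controllers often model unknown dynamics with a dictionary of candidate functions [1], [2]. When excitation is poor, directional forgetting keeps the estimator responsive to parameter changes without discarding information in unexcited directions [3]–[5]. Ogri et al. [1] extended this approach to plants that are not linearly parameterizable (LP) in the dictionary. The approximation error then accumulates in a recursive residual, which they bound under persistent excitation (PE) on a fixed subspace. Robustness bounds for generalized forgetting also assume PE [6].

Without excitation, bounded disturbances can drive parameter estimates to infinity [7]–[9], and small perturbations can cause large bursts for a wide class of algorithms [10]. Those constructions choose the perturbation or the plant to suit the argument. An approximation error offers no such freedom, since it is one fixed function of the state and takes the same value at every visit. The classical examples therefore leave open whether a given plant can drift, and whether a sufficiently small or smooth error is harmless.

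This paper answers both questions for analytic dictionaries that satisfy a rank condition (Assumption 1).

1. On every analytic non-LP plant, any estimator that is alert in the sense of Definition 1 can be steered arbitrarily close to every model that agrees with the plant at a single point (Theorem 1). The estimator may be nonlinear and may have unlimited memory.
2. For Lipschitz plants, three standard update laws without leakage, dead zone, or projection are bounded on all trajectories if and only if the plant is LP. Otherwise, one loop traversed at decreasing speed produces drift of order $\sqrt t$ (Theorem 2). Hence, the subspace PE hypothesis in the residual bound of [1] cannot be omitted for any non-LP plant.
3. On a slowly traversed exciting loop, the same laws obey an exact dichotomy (Theorem 3). For analytic non-LP plants and generic loops, the parity of the dictionary size selects the alternative (Theorem 4).

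The analysis draws on several earlier ideas. The slow-motion limit is a form of adiabatic transport [11], and the slow convergence of gradient laws at high gain is classical [12]. The closest geometric precedent is the joint drift of redundant manipulators under pseudoinverse control [13]. Lemma 2 is a local, real-analytic version of the classical fact that a general hyperplane section of a nondegenerate variety spans the hyperplane [14].

## II. Problem Formulation

Consider the system $\dot x=\mathbf f(x)+g(x)u$ on a compact convex set $\mathbb X\subset\mathbb R^n$ with nonempty interior. The matrix $g$ is known and has full row rank, and $\mathbf f$ is Lipschitz. As in [2] and the simulations of [1], each component of $\mathbf f$ is modeled with the same dictionary $\Phi:\mathbb X\to\mathbb R^p$. Fix one component $f$ and write
$$f(x)=\Phi(x)^\top\theta+\epsilon(x),\qquad \bar\epsilon\coloneqq\max_{\mathbb X}|\epsilon|.$$
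The plant is called *LP* if $\bar\epsilon=0$ for some $\theta$. Throughout, analytic means real analytic on a neighborhood of $\mathbb X$.

**Assumption 1.** The components of $\Phi$ are analytic and linearly independent, and $\Phi_1>0$ on $\mathbb X$. The matrix $[\Phi\;\;\partial_1\Phi\;\cdots\;\partial_n\Phi]$ has rank at least three at some point of $\mathbb X$.

Define
$$N\coloneqq\Phi/\|\Phi\|,\qquad h\coloneqq f/\|\Phi\|,\qquad \Pi\coloneqq I-NN^\top,\qquad N_i\coloneqq\partial_iN .$$
By the rank condition and analyticity, the coordinates can be numbered so that $N_1$ and $N_2$ are independent on an open set of full measure.

A *trajectory* is a $C^1$ map $x:[-\Delta,\infty)\to\mathbb X$ with bounded derivative, where $\Delta\ge0$ is a filter length. A *loop* is a $1$-periodic $C^1$ curve $\ell$ in the interior of $\mathbb X$. A loop is *exciting* if the vectors $\Phi(\ell(\tau))$ span $\mathbb R^p$. The data are
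$$\varphi(t)\coloneqq\int_0^1\Phi(x(t-s\Delta))\,ds,\qquad y(t)\coloneqq\int_0^1 f(x(t-s\Delta))\,ds .$$
For $\Delta>0$, these are the finite-impulse-response signals of [1], up to normalization. The prediction error is $r\coloneqq y-\varphi^\top\hat\theta$.

### A. Update Laws

With $\gamma,k>0$, the gradient law and the Lyapunov-based law are
$$\dot{\hat\theta}=\gamma\varphi r,\tag{G}$$
$$\dot{\hat\theta}=\gamma\varphi e,\qquad \dot e=-ke+r .\tag{L}$$
For $\Delta=0$, the variable $e$ is a component of the tracking error under certainty-equivalence control. The directional forgetting law is
$$\dot{\mathcal Y}=\varphi\varphi^\top-\beta\frac{\mathcal Y\varphi\varphi^\top\mathcal Y}{\varphi^\top\mathcal Y\varphi},\qquad \dot{\mathcal U}=\varphi y-\beta\frac{\mathcal Y\varphi\varphi^\top\mathcal U}{\varphi^\top\mathcal Y\varphi},\qquad \hat\theta\coloneqq\mathcal Y^{-1}\mathcal U .\tag{DF}$$
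Here $\mathcal Y(0)\succ0$, as is the case after a finitely exciting interval. The rate satisfies $0\le\beta(t)\le\beta_{\max}$, with $\beta(t)=\beta_{\max}>0$ whenever $\lambda_{\max}(\mathcal Y)$ exceeds a fixed threshold.

**Remark 1.** With the regressor $I_n\otimes\Phi^\top$, the variable-rate memory of [1] splits into $n$ copies of (DF), with $\beta$ divided by $n$. Its residual is $\mathcal E=\mathcal U-\mathcal Y\theta=\mathcal Y(\hat\theta-\theta)$.

All three laws have the form
$$\dot{\hat\theta}=P\varphi\eta .$$
Here $P=\gamma I$ for (G) and (L), and $P=\mathcal Y^{-1}$ for (DF). The driving error is $\eta=r$ for (G) and (DF), and $\eta=e$ for (L).

The positive constants $c$ and $C$ may change from line to line. They depend on $\Phi$, $f$, $\theta$, $\mathbb X$, $\Delta$, the gains, $\mathcal Y(0)$, and the curve under consideration. They do not depend on the traversal speed, $\hat\theta(0)$, or $e(0)$.

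### B. Preliminary Bounds

The bounds on $P$ below follow the arguments of [1], [5].

**Lemma 1.** *On every trajectory, $cI\preceq P\preceq CI$. Let $\theta^\circ(t)$ be locally Lipschitz, and set $z=\hat\theta-\theta^\circ$ and $d=y-\varphi^\top\theta^\circ$. Let $V=z^\top P^{-1}z$, with $e^2$ added for (L). Then, almost everywhere,*
$$\dot V\le-c\eta^2+Cd^2-2z^\top P^{-1}\dot\theta^\circ .\tag{1}$$

*Proof.* Since $\Phi_1>0$, we have $c\le\|\varphi\|\le C$. For (DF),
$$\dot P=-P\varphi\varphi^\top P+\beta\,\varphi\varphi^\top/(\varphi^\top\mathcal Y\varphi).\tag{2}$$
Let $\mu$ be the largest eigenvalue of $\mathcal Y$, with unit eigenvector $v$. Almost everywhere, $\dot\mu\le(v^\top\varphi)^2(1-\beta\mu/\|\varphi\|^2)$. For the largest eigenvalue of $P$, the corresponding bound is $\dot\mu\le(v^\top\varphi)^2\mu(\beta/\|\varphi\|^2-\mu)$. Both right-hand sides are nonpositive for large $\mu$, which bounds $P$ on both sides.

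Now use $\varphi^\top z=d-r$. Apart from the term in $\dot\theta^\circ$, the derivative of $V$ equals $2(d-r)r$ for (G) and $2de-2ke^2$ for (L), and is at most $d^2-r^2$ for (DF). Young's inequality gives (1). ∎

## III. Drift of Alert Estimators

In this section, an *estimator* is any causal map from the signals $(x,\varphi,y)$ to $\hat\theta$.

**Definition 1 (Alertness).** An estimator is *alert* on an open set $\Theta\subseteq\mathbb R^p$ if the following holds for each $\theta'\in\Theta$, regardless of the earlier data. If, from some time on, $x$ is periodic, $\varphi$ is PE, and $y=\varphi^\top\theta'$, then $\hat\theta(t)\to\theta'$.

Alertness asks only that a parameter be identified from exact, periodic, exciting data once it has stopped changing. By the standard PE arguments [7], the laws of Section II-A and least squares with exponential forgetting are alert on $\mathbb R^p$.

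The models that agree with the plant somewhere form the set
$$\mathcal S\coloneqq\{\theta'\in\mathbb R^p\mid \Phi(x)^\top\theta'=f(x)\text{ for some }x\in\mathbb X\}.$$
This set is a union of hyperplanes. The next lemma shows that a dense subset of these models fits the plant exactly along an exciting loop.

**Lemma 2.** *Suppose Assumption 1 holds and $f$ is analytic and not LP. Every point of $\mathcal S$ is a limit of vectors $\theta'$ for which $f=\Phi^\top\theta'$ along some exciting loop.*

*Proof.* Let $\mathcal W$ be the $(p+1)$-dimensional span of $f,\Phi_1,\dots,\Phi_p$. Take $\theta'\in\mathcal S$ and set $F_0=f-\Phi^\top\theta'$.

The function $F_0/\|\Phi\|$ has a zero and is not constant. Arbitrarily near that zero, there is an interior point $x_0$ at which its differential is nonzero and $N_1,N_2$ are independent. Adding the small vector $F_0(x_0)\Phi(x_0)/\|\Phi(x_0)\|^2$ to $\theta'$ makes $x_0$ a zero. This leaves the differential unchanged, because $N^\top N_i=0$. We may thus assume that $F_0(x_0)=0$ and $\partial F_0(x_0)\ne0$, where $\partial$ is the derivative in one coordinate.

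For $F\in\mathcal W$ near $F_0$, the zero set of $F$ near $x_0$ is a graph $Z_F$ over a fixed ball in the remaining coordinates. The graph depends analytically on $F$. On $Z_F$, the derivative $\partial F$ is nonzero and $N_1,N_2$ are independent. Define
$$\mathcal W_i(F)\coloneqq\{G\in\mathcal W\mid\partial^lG=0\text{ on }Z_F\text{ for }0\le l<i\},\qquad \mathcal L_i\coloneqq\{\partial^iG|_{Z_F}\mid G\in\mathcal W_i(F)\}.$$
By analyticity, $\mathcal W_j(F_0)=0$ for some $j$. Each $\mathcal W_i(F)$ is the kernel of a Gram matrix that depends smoothly on $F$. Hence, arbitrarily near $F_0$, there is an open set on which $\mathcal W_j=0$ and all the $\mathcal W_i$ have constant dimension and vary smoothly. Fix $F$ in that set.

Given $i\ge1$, $G\in\mathcal W_i(F)$, and $J\in\mathcal W$, choose a smooth family $G_s\in\mathcal W_i(F+sJ)$ with $G_0=G$. At $s=0$, the graph $Z_{F+sJ}$ moves with velocity $-J/\partial F$. Differentiating the identities that define $\mathcal W_i$ shows that $G'\coloneqq dG_s/ds|_{s=0}$ lies in $\mathcal W_{i-1}(F)$, and that $\partial^{i-1}G'=J\,\partial^iG/\partial F$ on $Z_F$. Therefore,
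$$(\psi/\partial F)\,\mathcal L_0\subseteq\mathcal L_{i-1}\qquad\text{for every }\psi\in\mathcal L_i .\tag{3}$$

For $i=1$, multiplication by $\psi/\partial F$ preserves the finite-dimensional space $\mathcal L_0$, which contains the positive function $\Phi_1$. By the Cayley–Hamilton theorem, $\psi/\partial F$ takes finitely many values, so it is constant. Thus $\dim\mathcal L_1=1$.

Since the derivative of $N$ has rank at least two, $N$ is not constant on the hypersurface $Z_F$. Thus $\dim\mathcal L_0\ge2$. Analytic functions on $Z_F$ have no zero divisors. If $\mathcal L_i\ne0$ for some $i\ge2$, repeated use of (3) would therefore give $\dim\mathcal L_1\ge2$, a contradiction. Hence $\mathcal W_2(F)=0$, and $\mathcal W_1(F)$ is spanned by $F$.

Rescale $F$ to the form $f-\Phi^\top\theta''$, with $\theta''$ near $\theta'$. No nonzero combination of the $\Phi_i$ vanishes on $Z_F$. Consequently, $Z_F$ contains $p$ points at which the vectors $\Phi$ are independent. Any loop in $Z_F$ through these points has the required property. ∎

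**Theorem 1.** *Suppose Assumption 1 holds and $f$ is analytic and not LP. For every estimator that is alert on $\Theta$ and every positive speed limit, there is a trajectory obeying that limit along which every point of $\mathcal S\cap\Theta$ is a limit point of $\hat\theta$. If $\Theta=\mathbb R^p$, then $\hat\theta$ is unbounded.*

*Proof.* By Lemma 2, choose $\theta_1,\theta_2,\ldots\in\Theta$ that accumulate at every point of $\mathcal S\cap\Theta$, together with exciting loops $\ell_j$ on which $f=\Phi^\top\theta_j$.

At stage $j$, move to $\ell_j$ and traverse it periodically within the speed limit. On each lap, rest for longer than $\Delta$ at $p$ points with independent regressors. If this motion continued forever, $\varphi$ would be PE and $y=\varphi^\top\theta_j$ would eventually hold, so $\hat\theta$ would converge to $\theta_j$. By causality, the stage can be ended after finitely many laps with $\|\hat\theta-\theta_j\|<1/j$. Concatenate the stages, giving each a duration of at least one. ∎

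**Remark 2.** If $\rho\Phi_i$ takes values above $\bar\epsilon$ and below $-\bar\epsilon$, then adding $\rho$ to the $i$th entry of $\theta$ gives a point of $\mathcal S$. Thus, when $\theta$ is sparse, the limit points include sparse models with a large spurious term. On the loops of Lemma 2, the mean excitation level is at most $\bar\epsilon^2/\|\theta'-\theta\|^2$. Theorem 1 is therefore consistent with bounds that assume a prescribed PE level.

**Remark 3.** The rank condition cannot be dropped. Let $n=1$, $\Delta=0$, $\Phi=(1,x,\dots,x^{p-1})^\top$, and $f\in C^{p-1}$. By the Cauchy–Binet formula, a nonsingular weighted least-squares fit is an average of $p$-point interpolants [15]. These interpolants are uniformly bounded, because the divided differences of $f$ are. Exponentially weighted least squares is then both alert and bounded. The contrast with $n\ge2$ parallels the absence of Haar systems in several variables [16].

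## IV. Holonomy of the Regression Equation

Theorem 1 gives no drift rate, and its trajectories are tailored to the plant. This section identifies a mechanism that also acts on ordinary loops.

### A. Transport Along a Curve

During slow motion, the estimate stays near the hyperplane $N^\top\theta'=h$ and moves almost normally to it. Consider the ideal motion $\theta^\circ=\sigma+hN$, with $\sigma\perp N$ and $\dot\theta^\circ$ parallel to $N$. It satisfies
$$\dot\sigma=\Omega\sigma-h\dot N,\qquad \Omega\coloneqq\dot NN^\top-N\dot N^\top .\tag{4}$$
The matrix $\Omega$ is skew-symmetric and $\Omega N=\dot N$. Its transition matrix is thus a rotation that carries $N(0)$ to $N(t)$. The solution map of (4) does not depend on how the curve is parameterized.

For a closed curve based at $x_0$, this map is a rigid motion
$$H(\sigma)=Q\sigma+b,\qquad Q\in SO(E),$$
of the $(p-1)$-dimensional space $E\coloneqq N(x_0)^\perp$. We call $H$ the *holonomy* of the curve. A closed piecewise $C^1$ curve in the interior of $\mathbb X$ can be reparameterized as a loop without changing $H$.

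The range of $I-Q$ is the orthogonal complement of its kernel. Hence $H$ has no fixed point if and only if some unit vector $v\in E$ satisfies
$$Qv=v,\qquad b_0\coloneqq v^\top b>0 .\tag{5}$$

### B. The Holonomy Group

Fix an interior point $x_0$ at which $N_1,N_2$ are independent. Let $\mathcal G$ be the group of holonomies of closed piecewise $C^1$ curves based at $x_0$ in the interior of $\mathbb X$.

Two classical results are used. A path-connected subgroup of a Lie group is a connected Lie subgroup [17]. The holonomy algebra of a smooth linear connection is spanned by its curvature operators, transported to the base point (the Ambrose–Singer theorem [18, Ch. II]).

**Lemma 3.** *Under Assumption 1, the following hold.*

1. *Some element of $\mathcal G$ has $\dim\ker(I-Q)\le1$.*
2. *If $f$ is not LP, then $\mathcal G$ contains every translation of $E$.*

*Proof.* Contracting curves linearly to $x_0$ shows that $\mathcal G$ is path connected, so it is a connected Lie group. Its Lie algebra $\mathfrak g$ consists of vector fields $\sigma\mapsto A\sigma+b$. Their linear parts form the holonomy algebra $\mathfrak h$ of the smooth connection $\dot v=\Omega v$ on $N^\perp$. Up to sign, the curvature operators of this connection are
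$$\Pi[\partial_i\Pi,\partial_j\Pi]\Pi=N_iN_j^\top-N_jN_i^\top\eqqcolon N_i\wedge N_j .$$

*Irreducibility.* An $\mathfrak h$-invariant subspace of $E$ and its orthogonal complement extend to parallel subbundles, which are invariant under every $N_i\wedge N_j$. A subspace invariant under $N_1\wedge N_2$ either contains $N_1$ and $N_2$ or is orthogonal to both. By continuity, one of the two bundles is orthogonal to $N_1$ and $N_2$ on a neighborhood of $x_0$.

For $v$ in that bundle, the vector $(N_1\wedge N_j)v=(N_j^\top v)N_1$ also lies in the bundle, so $N_j^\top v=0$ for all $j$. Transport therefore leaves $v$ constant near $x_0$. Then $v^\top\Phi$ vanishes on an open set, and Assumption 1 gives $v=0$. Thus $\mathfrak h$ acts irreducibly on $E$.

*Part 1.* Let $T$ be the plane spanned by $N_1(x_0)$ and $N_2(x_0)$. The linear holonomy group contains every rotation of $T$ that fixes $T^\perp\subset E$ pointwise. Conjugation by the half turn splits $\mathfrak h$ into a block-diagonal part $\mathfrak h_0$ and an off-diagonal part $\mathfrak h_1$. Conjugation by the other rotations shows that $T'\coloneqq\mathfrak h_1v\subseteq T^\perp$ is the same subspace for every unit $v\in T$.

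The space $T\oplus T'$ is invariant under $\mathfrak h_1$. It is also invariant under $\mathfrak h_0$, since $A_0A_1v=[A_0,A_1]v+A_1A_0v$ for $A_i\in\mathfrak h_i$. By irreducibility, $T'=T^\perp$, and hence $\mathfrak hv=v^\perp$.

The orbit of $v$ is therefore open in the unit sphere. An open orbit of a group of isometries is also closed, so it is the whole sphere. It follows that $\mathfrak hv=v^\perp$ for every unit $v\in E$.

Choose $A\in\mathfrak h$ of maximal rank. Suppose $\ker A$ contains orthonormal vectors $v$ and $v'$, and take $A'\in\mathfrak h$ with $A'v=v'$. The Schur complement of $A+sA'$ on $\ker A$ is then nonzero for small $s\neq0$, contradicting maximality. Thus $\dim\ker A\le1$, and $Q=\exp(sA)$ with small $s\ne0$ proves Part 1.

*Part 2.* The translations in $\mathfrak g$ form an $\mathfrak h$-invariant subspace. If it is $E$, the claim follows. Otherwise it is zero, and $\mathfrak g$ is isomorphic to $\mathfrak h$.

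In that case, choose a basis $A_i\sigma+b_i$ of $\mathfrak g$ whose linear parts are orthonormal in the Frobenius inner product. The function $\sum_i\|A_i\sigma+b_i\|^2$ does not depend on the choice of such a basis. It is $\mathcal G$-invariant, because $\mathcal G$ carries one such basis to another. It is also strictly convex, by irreducibility. Its unique minimizer is therefore fixed by $\mathcal G$.

Transport of this fixed point by (4) is independent of the path and defines a $C^1$ map $\sigma(x)$. The map $\theta^*\coloneqq\sigma+hN$ is locally Lipschitz and satisfies $\partial_i\theta^*=\alpha_iN$, with locally bounded scalars $\alpha_i$. Equating mixed distributional derivatives and multiplying by $\Pi$ gives
$$\alpha_iN_j=\alpha_jN_i\quad\text{almost everywhere}.$$
Since $N_1,N_2$ are independent almost everywhere, $\alpha_1=\alpha_2=0$, and then every $\alpha_j=0$. Hence $\theta^*$ is constant and $f=\Phi^\top\theta^*$, contrary to the hypothesis. ∎

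### C. Slow Trajectories

Let $\hat\sigma\coloneqq\Pi(x)\hat\theta$, $m\coloneqq1+\|\hat\sigma\|$, and $w\coloneqq\Pi(x)P\varphi$. The next lemma shows that all three laws follow (4), with an error that is controlled even when the estimate is large.

**Lemma 4.** *Let $\ell$ be a Lipschitz curve in $\mathbb X$. There is $\nu_0>0$ with the following property. Suppose that, for large $t$, $x(t)=\ell(\tau(t))$, where $\nu\coloneqq\dot\tau$ satisfies $0<\nu\le\nu_0$ and $|\dot\nu|\le\nu^2$. Then, for all large $t$,*
$$\|w\|\le C\nu,\qquad |r|+|\eta|+|N^\top\hat\theta-h|\le C\nu m .\tag{6}$$
*Define $t_j$ by $\tau(t_j)=j$, and let a subscript $j$ denote evaluation at $t_j$. Let $\sigma$ solve (4) with $\sigma(t_j)=\hat\sigma_j$. For all large $j$ and all $t\in[t_j,t_{j+1}]$,*
$$cm_j\le m(t)\le Cm_j,\qquad\|\hat\sigma(t)-\sigma(t)\|\le C\nu_jm_j .\tag{7}$$

*Proof.* Since $|\dot\nu|\le\nu^2$, the rate $\nu$ changes by a bounded factor over a filter window and over $[t_j,t_{j+1}]$. Moreover, $1/\nu$ grows at most linearly. The quantities $\varphi-\Phi(x)$, $y-f(x)$, $\dot\varphi$, $\dot y$, and $\dot N$ are all $O(\nu)$. By Lemma 1, $a\coloneqq\varphi^\top P\varphi\in[c,C]$.

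For (G) and (L), $w=\gamma\Pi\varphi=O(\nu)$. For (DF), equation (2) and $\Pi\varphi=O(\nu)$ give $\dot w=-aw+O(\nu)$. Thus $\|w\|\le C\nu$ eventually in all cases.

The prediction error satisfies
$$\dot r=-a\eta+\dot y-\dot\varphi^\top\hat\theta .\tag{8}$$
Set $W=|r|$ for (G) and (DF). For (L), set $W^2=r^2+ae^2-\kappa er$, with a small fixed $\kappa>0$. In that case $\dot a=O(\nu)$, and the unforced part of $d(W^2)/dt$ is
$$-\kappa r^2+\kappa ker-(2ak-\kappa a-\dot a)e^2,$$
which is negative definite. In all cases, $W$ is comparable to $|r|+|\eta|$, and $\dot W\le-cW+C\nu(1+\|\hat\theta\|)$.

Furthermore,
$$|N^\top\hat\theta-h|\le C|r|+C\nu(1+\|\hat\theta\|),$$
so $1+\|\hat\theta\|\le C(m+W)$ when $\nu_0$ is small. Direct differentiation gives
$$\dot{\hat\sigma}=\Omega\hat\sigma-h\dot N+(h-N^\top\hat\theta)\dot N+w\eta .\tag{9}$$
Consequently, $\dot W\le-c_1W+C_1\nu m$ and $|\dot m|\le C\nu(m+W)$.

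For small $\nu_0$, the function $D\coloneqq W-(4C_1/c_1)\nu m$ therefore satisfies $\dot D\le-c_1D/2$. Hence $D\le\nu$ eventually, which proves (6).

It follows that $|\dot m|\le C\nu m$, and $\int_{t_j}^{t_{j+1}}\nu\,dt=1$ gives the first part of (7). The last two terms of (9) are $O(\nu^2m)$. Since the transition matrix of $\Omega$ is orthogonal, integration gives the second part. ∎

## V. Stability Analysis

We first characterize boundedness when no excitation is assumed.

**Theorem 2.** *Suppose Assumption 1 holds and $f$ is Lipschitz. Each of (G), (L), and (DF) has the following properties.*

1. *On every trajectory, $\limsup_{t\to\infty}\|\hat\theta(t)\|/\sqrt t\le C\bar\epsilon$. If $f$ is LP, then $\hat\theta$ is bounded.*
2. *If $f$ is not LP, there exist a loop $\ell$ and $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, every initial estimate, and every trajectory with $x(t)=\ell(\delta\sqrt t)$ for large $t$,*
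$$\liminf_{t\to\infty}\frac{\|\hat\theta(t)\|}{\sqrt t}\ge c\delta,\qquad \limsup_{t\to\infty}\big(|r(t)|+|\eta(t)|\big)\le C\delta .$$

*Proof.* Taking $\theta^\circ=\theta$ in (1) gives $V(t)\le V(0)+C\bar\epsilon^2t$, which proves Part 1.

For Part 2, Lemma 3 provides a loop whose holonomy satisfies (5). The rate $\nu=\delta/(2\sqrt t)$ meets the hypotheses of Lemma 4 for large $t$. By Part 1, $\nu m\le C\delta$ eventually, so (6) gives the second inequality. By (5) and (7),
$$v^\top\hat\sigma_{j+1}\ge v^\top\hat\sigma_j+b_0-C\nu_jm_j .\tag{10}$$
For small $\delta$, the increment in (10) is eventually at least $b_0/2$. Since $j=\delta\sqrt{t_j}$, the first inequality follows from (7). ∎

**Remark 4.** These trajectories occur in closed loop. Consider $u=g^+(\dot x_d-\hat{\mathbf f}-k\mathbf e)$, where $\mathbf e=x-x_d$ and $\hat{\mathbf f}$ is the estimated drift. Given $x(t)$, solve $\dot{\mathbf e}=-k\mathbf e+\mathbf f-\hat{\mathbf f}$ together with the update law, and set $x_d=x-\mathbf e$. This reference produces $x(t)$.

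For (L) with $\Delta=0$, Part 1 and (6) apply to every component. Thus $x_d$ and $\dot x_d$ are bounded, and the ultimate tracking error is $O(\delta)$. For the controller of [1], projection bounds $\hat{\mathbf f}$, and hence $x_d$ and $\dot x_d$. Projection does not act on $(\mathcal Y,\mathcal U)$, so the residual $\mathcal E$ still grows like $\sqrt t$. The minimizer of the $\ell_1$-regularized cost in [1] drifts as well, because it lies within $\lambda\sqrt p/\lambda_{\min}(\mathcal Y)$ of $\mathcal Y^{-1}\mathcal U$, where $\lambda$ is the sparsity weight.

We next consider periodic trajectories for which PE does hold.

**Theorem 3.** *Suppose Assumption 1 holds and $f$ is Lipschitz. Let $x(t)=\ell(\nu t)$, where $\ell$ is an exciting loop with holonomy $H$. For each of (G), (L), and (DF), and all sufficiently small constants $\nu>0$, the following hold.*

*(a) If $H$ has a fixed point, then*
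$$\limsup_{t\to\infty}\|\hat\theta\|\le C,\qquad\limsup_{t\to\infty}|\eta|\le C\nu .$$

*(b) If $H$ has no fixed point, then*
$$\frac c\nu\le\limsup_{t\to\infty}\|\hat\theta\|\le\frac C\nu,\qquad\liminf_{t\to\infty}\frac1t\int_0^t|\eta|\,ds\ge c .$$

*Proof.* We first bound the dissipation over one period. Let $\xi$ solve $\dot\xi=\Omega\xi$ with $\xi(t_j)\in E$. The expression
$$\max_{t\in[t_j,t_{j+1}]}\Big|\int_{t_j}^t\xi^\top\,d\Phi(x)\Big|$$
is a seminorm of $\xi(t_j)$ that does not depend on $j$ or $\nu$. If it vanishes, then $\dot N^\top\xi=0$, so $\xi$ is constant and orthogonal to $\Phi$ along the loop. Since the loop is exciting, $\xi=0$. The expression is therefore a norm.

Take $\xi(t_j)=\hat\sigma_j$. By Lemma 4, $\hat\theta=\xi+O(1+\nu m_j)$ on $[t_j,t_{j+1}]$ for large $j$. Since $\ell$ is $C^1$, we also have $\dot\varphi-d\Phi(x)/dt=o(\nu)$ uniformly as $\nu\to0$. Integrating (8) from $t_j$ to the maximizing time gives
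$$c\|\hat\sigma_j\|\le C\int_{t_j}^{t_{j+1}}|\eta|\,dt+C+o(1)\,m_j .$$
For small $\nu$, this estimate and the Cauchy–Schwarz inequality yield
$$\int_{t_j}^{t_{j+1}}|\eta|\,dt\ge cm_j-C,\qquad\int_{t_j}^{t_{j+1}}\eta^2\,dt\ge\nu(cm_j^2-C).\tag{11}$$
For both choices of $\theta^\circ$ below, $1+V_j$ is comparable to $m_j^2$.

*Case (a).* The fixed point gives a periodic solution $\sigma$ of (4). Set $\theta^\circ=\sigma+hN$. Then $\|\theta^\circ\|\le C$, $d=O(\nu)$, and $\dot\theta^\circ=\alpha N$ with $\alpha=O(\nu)$. Since $P\varphi=(N^\top P\varphi)N+w$ and $N^\top P\varphi\ge c$,
$$z^\top P^{-1}N=\frac{d-r-z^\top P^{-1}w}{N^\top P\varphi}=O(\nu m).$$
Thus (1) gives $\dot V\le-c\eta^2+C\nu^2m$. By (11),
$$V_{j+1}\le V_j-c\nu m_j^2+C\nu m_j\le(1-c\nu)V_j+C\nu .$$
Hence $\limsup V_j\le C$, and (6) and (7) complete this case.

*Case (b).* With $\theta^\circ=\theta$, the estimates (1) and (11) give $V_{j+1}\le(1-c\nu)V_j+C/\nu$. This proves the upper bound. In particular, $\hat\sigma_j$ is bounded, so summation of (10) yields
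$$\liminf_{J\to\infty}\frac1J\sum_{j=1}^Jm_j\ge\frac{b_0}{C\nu}.$$
The lower bound on $\hat\theta$ follows. Since each period lasts $1/\nu$, the first inequality in (11) gives the lower bound on the mean of $|\eta|$. ∎

The next theorem determines which alternative is typical.

**Theorem 4.** *Suppose Assumption 1 holds and $f$ is analytic and not LP. There is a set of loops, open and dense in the $C^1$ topology, whose members are all exciting. If $p$ is odd, they all satisfy Theorem 3(a). If $p$ is even, they all satisfy Theorem 3(b).*

*Proof.* The loops form an open convex subset of a Banach space. Consider a continuous function on this set that is analytic along line segments and not identically zero. Such a function is nonzero on an open dense set. Applying this observation to $\det\int_0^1\Phi(\ell)\Phi(\ell)^\top d\tau$ shows that exciting loops are open and dense.

For each loop, let $M\in\mathbb R^{p\times p}$ act as $I-Q$ on $N(\ell(0))^\perp$ and as the identity on $N(\ell(0))$. By (4), $M$ and $b$ are continuous in $\ell$ and analytic along line segments. Since $Q$ is a rotation, $\dim\ker(I-Q)$ has the same parity as $p-1$.

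If $p$ is odd, Part 1 of Lemma 3 gives a loop with $\det M\ne0$. This condition therefore holds on an open dense set, and it implies that $H$ has a fixed point.

If $p$ is even, $M$ is singular for every loop. Part 1 of Lemma 3 gives a loop with $\operatorname{rank}M=p-1$. By Part 2, it can be concatenated with another loop so that $b$ lies outside the range of $M$. Then $\det(MM^\top+bb^\top)\ne0$, and this condition holds on an open dense set. Wherever it holds, $b$ is outside the range of the singular matrix $M$, so $H$ has no fixed point. ∎

An odd dictionary size does not protect against aperiodic motion. Two loops taken in random order are enough to produce large errors.

**Corollary 1.** *Suppose Assumption 1 holds. Let $\ell_1,\ell_2$ be loops that start and end at rest at the same point, with holonomies $H_1,H_2$. Suppose that $I-Q_1$ is invertible and that $H_2$ moves the fixed point of $H_1$. Choose each lap by an independent fair coin toss and traverse it in time $1/\nu$. Then, for small $\nu$, each of (G), (L), and (DF) satisfies*
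$$\liminf_{j\to\infty}\mathbb E\|\hat\theta(j/\nu)\|^2\ge c/\nu .$$

*Proof.* Let $H$ be the random holonomy of one lap. A vector fixed by $\mathbb EQ^\top$ is fixed by $Q_1$, so $I-\mathbb EQ^\top$ is invertible. Hence some $\mu$ satisfies $\mathbb EH^{-1}(\mu)=\mu$. For every $\sigma$,
$$\mathbb E\|H(\sigma)-\mu\|^2=\|\sigma-\mu\|^2+s^2,\qquad s^2\coloneqq\mathbb E\|H^{-1}(\mu)-\mu\|^2 .$$
Here $s>0$, because $H_1$ and $H_2$ have no common fixed point. The estimates in Lemma 4 are uniform over the order of the laps. Thus $q_j\coloneqq\mathbb E\|\hat\sigma_j-\mu\|^2$ satisfies $q_{j+1}\ge(1-C\nu)q_j+s^2-C\nu$ for large $j$, which gives the claim. ∎

By Lemma 3, such pairs of loops exist whenever $p$ is odd and $f$ is not LP.

## VI. Example and Discussion

The proofs of Lemma 4 and Theorem 3 do not use the rank condition, so Theorem 3 can be illustrated with two basis functions.

**Example 1.** Let $\Phi=(1,x_1)^\top$ and $f=\rho x_2$ with $\rho\ne0$, and let $\ell$ be the counterclockwise unit circle. Write $N=(\cos\alpha,\sin\alpha)^\top$, where $\alpha=\arctan x_1$, and $\sigma=s(-\sin\alpha,\cos\alpha)^\top$. Equation (4) becomes $\dot s=-h\dot\alpha$, so each lap translates $s$ by
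$$\rho\int_0^{2\pi}\frac{\sin^2\vartheta}{(1+\cos^2\vartheta)^{3/2}}\,d\vartheta\ne0 .$$
The regressor is PE, and the batch least-squares fit over one period is zero. Nevertheless, all three laws produce estimates of order $1/\nu$.

For $\Delta=0$, rescaling time turns slow motion into fast adaptation on a fixed trajectory. Theorem 3 then describes (G) with gain $\gamma/\nu$. It also describes (DF) with constant forgetting rate $\beta/\nu$ and initial memory $\nu\mathcal Y(0)$. In case (b), raising the gain or the forgetting rate increases the parameter error proportionally, and the mean prediction error does not tend to zero.

Theorem 3 also gives a design rule. A path followed by its own reversal has the identity as its holonomy. An exciting out-and-back state trajectory therefore falls under case (a) for every Lipschitz plant and every $p$.

## VII. Conclusion

Under Assumption 1, no nonzero approximation error is small or smooth enough to exclude drift of the unmodified gradient, Lyapunov-based, and directional forgetting laws. Their worst-case drift is of order $\sqrt t$. For analytic plants, drift extends to every estimator that is alert on $\mathbb R^p$. On slow exciting loops, the ultimate behavior of the three laws is decided by whether a rigid motion has a fixed point.

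The results are stated for state trajectories, and the corresponding references are constructed in Remark 4. The constants are not explicit, and nonanalytic dictionaries such as splines are not covered. Estimators with leakage, a dead zone, or a fixed excitation threshold generally fail Definition 1 and then lie outside Theorem 1. The steady-state error of such modified laws on loops with fixed-point-free holonomy remains to be determined.
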